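# Tight Limits on Distill-then-Certify Generalization Bounds for RLVR with Linear-Softmax Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression bounds certify a model trained by reinforcement learning with verifiable rewards (RLVR) by replacing it with a student that has a short description. We determine how much of the teacher's training reward such a certificate must give up in the worst case, for linear-softmax policies of unrestricted dimension. Suppose that the teacher's update has norm at most $B\ge1$, there are $m$ training prompts, responses have $T\ge\ln m$ tokens, and $\rho=B^2T/m$ is below a small constant. The minimax loss is $\Theta(\rho^{1/4})$ for students that are at least as close to the teacher in reverse KL divergence as the base model is. It is $\Theta(\rho^{1/3})$ for arbitrary weight updates, and $\Theta(\rho^{1/2})$ for students that may also change the sampler. The first two lower bounds hold for every encoding scheme and PAC-Bayes prior chosen without seeing rewards. One-bit random projections attain all three rates, with no logarithmic factors and no dependence on dimension or vocabulary size.

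## 1 Introduction

Zhu, Alur and Kang [1] recently obtained non-vacuous generalization bounds for billion-parameter models trained by RLVR. Their pipeline, Progressive RLVR, trains a teacher, transfers it to a TinyLoRA adapter [2] by on-policy distillation [3], and quantizes the adapter. A compression bound then certifies the student.

Two losses separate the certificate from the teacher's accuracy. On three of their four domains, distillation and quantization cost 6–11 points and the description length costs 7–8 points. A longer description reduces the first loss and increases the second. Their theorem permits any encoding and any way of finding the student, so it leaves open how small the sum can be made.

We answer this question for policies whose logits are linear in the update. Let $B\ge1$ bound the norm of the teacher's update, let $T\ge\ln m$, and let $\rho=B^2T/m$ be small. The worst-case loss depends on what the student is allowed to be.

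| Student | Minimax loss | Bits that attain it |
|---|---|---|
| No farther from the teacher than the base model is | $\Theta(\rho^{1/4})$ | $O(B^2T\rho^{-1/2})$ |
| Any weight update | $\Theta(\rho^{1/3})$ | $O(B^2T\rho^{-1/3})$ |
| Any policy | $\Theta(\rho^{1/2})$ | $O(B^2T)$ |

Certifying to within $\varepsilon$ of the teacher therefore takes on the order of $B^2T/\varepsilon^4$, $B^2T/\varepsilon^3$ and $B^2T/\varepsilon^2$ prompts, respectively. In this setting we make three contributions.

1. **A fourth-root barrier for distillation.** If the final student's distillation loss is no larger than the base model's, no encoding improves on $\rho^{1/4}$. On some tasks, the student with the best certificate is farther from the teacher than the untrained model is.
2. **A cube-root barrier for weight updates.** No adapter, quantizer, temperature or PAC-Bayes posterior over weights improves on $\rho^{1/3}$.
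3. **Matching students.** A one-bit random projection of the teacher attains both rates. Adding an accept/reject step to the sampler attains $\rho^{1/2}$, which is optimal among all valid certificates computed from the training data.

## 2 Preliminaries

### 2.1 RLVR with Linear-Softmax Policies

The prompt space and vocabulary are finite. A response $y$ has $T$ tokens, and a state $s=(x,y_{<t})$ consists of a prompt and a prefix. A *base model* is a policy $\pi_0$ together with features $\phi(s,v)\in\mathbb R^D$ of Euclidean norm at most 1. An update $\theta\in\mathbb R^D$ gives the policy

$$\pi_\theta(v\mid s)\propto\pi_0(v\mid s)\exp\langle\theta,\phi(s,v)\rangle .$$

This describes fine-tuning of the output layer, or of a network linearized at its pre-trained weights. The dimension $D$ is unrestricted.

A *task* is a prompt distribution with a deterministic reward $r(x,y)\in[0,1]$. Given i.i.d. prompts $x_1,\dots,x_m$, a policy $h$ has training reward

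$$\hat R(h)=\frac1m\sum_{j=1}^m\mathbb E_{y\sim h(\cdot\mid x_j)}\,r(x_j,y)$$

and population reward $R(h)=\mathbb E_x\mathbb E_{y\sim h(\cdot\mid x)}r(x,y)$. The *teacher* is a policy $\pi_\theta$ with $\|\theta\|\le B$. It may depend on the task and the training prompts.

### 2.2 Compression Certificates

A *code* is a countable set $\mathcal H$ of policies with lengths $C(h)$ satisfying $\sum_h2^{-C(h)}\le1$. It may depend on the base model, on $(B,T,m)$, and on a public random seed that is independent of the data and the teacher. By Hoeffding's inequality and a union bound, with probability at least $0.95$ every $h\in\mathcal H$ satisfies

$$R(h)\ge\operatorname{Cert}(h):=\hat R(h)-\sqrt{\frac{C(h)\ln2+\ln20}{2m}} .$$

Up to the accounting of lower-order terms, this is Theorem 1 of [1] with infinitely many rollouts per prompt. We thus waive the Monte Carlo penalties of [1].

### 2.3 On-Policy Distillation

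On-policy distillation minimizes the per-token reverse KL divergence along the student's rollouts. By the chain rule, its objective is

$$\mathcal L(h)=\frac1m\sum_{j=1}^m\operatorname{KL}\big(h(\cdot\mid x_j)\,\|\,\pi_\theta(\cdot\mid x_j)\big).$$

We call $h$ *distilled* if $\mathcal L(h)\le\mathcal L(\pi_0)$. This includes the output of Progressive RLVR whenever distillation followed by quantization does not make the objective worse than the base model's.

## 3 Limits of Compression Bounds for RLVR

### 3.1 The Minimax Certified Gap

**Setup.** The *certified gap* of a code is $\hat R(\pi_\theta)-\sup_h\operatorname{Cert}(h)$, where $h$ ranges over the permitted students in $\mathcal H$. We consider three choices:

- **dist:** distilled students, of any architecture;
- **wt:** weight updates $\pi_{\theta'}$, with $\theta'\in\mathbb R^D$ of any norm;
- **any:** all policies.

For each choice, the *minimax gap* $\mathsf G$ is the infimum of the numbers $g$ with the following property. Every base model has a code whose certified gap, for every task and teacher, is at most $g$ with probability at least $0.9$ over the seed and the prompts.

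We work in the regime

$$B\ge1,\qquad T\ge\ln m,\qquad\rho:=B^2T/m\le\rho_0 .\tag{1}$$

For comparison, [1] has $T=4096$ and $\ln m<15$.

**Theorem 1 (Minimax certified gap).** *There is a universal $\rho_0>0$ such that, under (1) and up to universal constant factors,*

$$\mathsf G_{\rm dist}\asymp\rho^{1/4},\qquad\mathsf G_{\rm wt}\asymp\rho^{1/3},\qquad\mathsf G_{\rm any}\asymp\rho^{1/2}.$$

Appendix B.3 derives Theorem 1 from Theorems 2 and 3 below.

### 3.2 Lower Bounds for Every Prior

The lower bounds apply to more than codes. For a prior $P$ and a posterior $Q$ over policies, and for $\gamma\in(0,1]$, let

$$\operatorname{Cert}_\gamma(Q)=\mathbb E_{h\sim Q}\hat R(h)-\gamma\min\Big\{1,\sqrt{\operatorname{KL}(Q\|P)/m}\Big\}.$$

Taking $P(h)\propto2^{-C(h)}$ gives $\operatorname{Cert}(h)\le\operatorname{Cert}_{1/2}(\delta_h)$. The prior may depend on the seed and even on the training prompts, but not on the rewards or the teacher. In particular, the Solomonoff prior is allowed.

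Call a policy *memoryless* if its tokens are i.i.d. given the prompt.

**Theorem 2 (Lower bounds).** *For every $\gamma\in(0,1]$ there are $c,\rho_0>0$ such that the following statements hold under (1). Each uses a two-token vocabulary and binary rewards.*

*(a) There is a base model such that, for every prior, some task and teacher satisfy the following with probability at least $0.9$. Every $Q$ with $\mathbb E_Q\mathcal L(h)\le\mathcal L(\pi_0)$ has*
$$\operatorname{Cert}_\gamma(Q)\le\hat R(\pi_\theta)-c\rho^{1/4}.$$

*(b) There is a base model, all of whose weight updates are memoryless, such that, for every prior, some task and teacher satisfy the following with probability at least $0.9$. Every $Q$ supported on memoryless policies has*
$$\operatorname{Cert}_\gamma(Q)\le\hat R(\pi_\theta)-c\rho^{1/3}.$$

*(c) There is a base model with the following property. Suppose a procedure sees the training prompts and the functions $r(x_j,\cdot)$, and outputs a policy $h$ and a number $\underline R$ with $\Pr[\underline R\le R(h)]\ge0.95$ on every task. Then for some task and teacher, with probability at least $0.9$,*
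$$\underline R\le\hat R(\pi_\theta)-c\rho^{1/2}.$$

The proof is in Appendix A. Part (c) is the standard random-label argument, which we include as a benchmark.

**Remark 1 (Source of the exponents).** In (a) and (b), the teacher shifts a logit by $\pm\varepsilon/\sqrt T$ on each of $d\approx B^2T/\varepsilon^2$ prompts. A student that stores the signs pays about $\sqrt{d/m}=\sqrt\rho/\varepsilon$. Under a majority verifier, a distilled student that does not store them loses $\Omega(\varepsilon)$. A weight update can recover this loss by amplifying a weak guess of the signs. However, it still loses $\Omega(\varepsilon^2)$ under a verifier whose expected reward peaks at the teacher. Balancing the two costs gives $\rho^{1/4}$ and $\rho^{1/3}$.

**Remark 2 (Other penalties and decoders).** On the events in (a) and (b), at least a fifth of the training prompts always have reward 1, and at least a fifth always have reward 0. Every policy therefore has training reward in $[1/5,4/5]$ and variance at least $1/10$ across prompts. So the PAC-Bayes-kl and empirical Bernstein penalties are covered by a constant $\gamma$. Changing the temperature or truncating the softmax keeps a policy memoryless, so (b) covers these changes too.

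## 4 Optimal Students via One-Bit Sketches

**The sketch.** Pad the teacher and the features to

$$\bar\theta=\big(\theta,\sqrt{B^2-\|\theta\|^2},0\big),\qquad\bar\phi=\big(\phi,0,\sqrt{1-\|\phi\|^2}\big).$$

Then $\|\bar\theta\|=B$, $\|\bar\phi\|=1$ and $\langle\bar\theta,\bar\phi\rangle=\langle\theta,\phi\rangle$. The public seed specifies independent standard Gaussian vectors $g_1,\dots,g_N\in\mathbb R^{D+2}$. The student stores the $N$ bits $q_k=\operatorname{sgn}\langle g_k,\bar\theta\rangle$.

Let $\hat\theta$ be the first $D$ coordinates of

$$\frac{B\sqrt{\pi/2}}{N}\sum_{k=1}^Nq_kg_k,\qquad\text{and put}\quad\nu=\frac{\pi B^2}{2N}.$$

Like a TinyLoRA adapter, $\hat\theta$ is a combination of fixed random directions. Its coefficients have two quantization levels, scaled so that it is unbiased.

**The corrected sampler.** The third student forms a draft $\hat\theta$ from an initial block of bits and proposes tokens from $\pi_{\hat\theta}$. It uses unread bits to accept or reject each proposal. It never learns the teacher's logit accurately, but it can flip a coin with exactly the required acceptance probability.

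**Theorem 3 (One-bit students).** *Fix any base model, $B\ge1$, $T\ge1$, $\|\theta\|\le B$ and a prompt $x$. Expectations are over the seed.*

*(a) If $\nu T\le1/32$, then $\mathbb E\operatorname{KL}\big(\pi_{\hat\theta}(\cdot\mid x)\,\|\,\pi_\theta(\cdot\mid x)\big)\le64\nu T$.*

*(b) Every response $y$ satisfies $\mathbb E\,\pi_{\hat\theta}(y\mid x)\ge e^{-\nu T/2}\pi_\theta(y\mid x)$.*

*(c) For every $\varepsilon\in(0,1)$, there is a sampler that accesses $\theta$ only through $N=O\big(B^2(T+\ln(1/\varepsilon))\big)$ sketch bits, and whose policy $h$ satisfies*
$$\operatorname{TV}\big(\mathbb E\,h(\cdot\mid x),\ \pi_\theta(\cdot\mid x)\big)\le\varepsilon .$$
*The sampler and its bits are the same for all prompts.*

The proof is in Appendix B. Parts (b) and (c) reproduce the teacher only on average over seeds. This suffices because reward is linear in the policy, so a short index can select a seed that performs well.

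## 5 Discussion

**Fidelity conflicts with certification.** Apply Theorem 2(a) to the code that attains $\mathsf G_{\rm wt}$. With probability at least $0.8$, this code contains a student with gap $O(\rho^{1/3})$, while all its distilled students have gap $\Omega(\rho^{1/4})$. For small $\rho$, its best-certified student therefore has $\mathcal L(h)>\mathcal L(\pi_0)$. Selecting students by distillation loss can thus cost a polynomial factor. This is compatible with the finding of [1] that distillation makes small adapters easier to train, since our codes require no training.

**Limitations and future directions.** The rates are worst-case, and we make no numerical claim about the models in [1]. The upper bounds need logits that are linear in the update. The hard instances need a dimension that grows with $B^2T$, and in (a) and (b) also with $m$. The cube-root instance uses a base model whose updates cannot act on position or history. Held-out certificates and reward-dependent priors are subject only to Theorem 2(c). Finally, we have not determined the exact rates when $T<\ln m$.

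## 6 Related Work

**Compression certificates.** The bounds of [1] build on [4, 5]. Other work transfers guarantees from a surrogate to a larger model [6, 7], certifies compressed language-model judges [8], or bounds the KL risk of distilled TinyLoRA students [9]. To our knowledge, the minimax sum of reward loss and description-length penalty had not been determined.

**Limits of information-theoretic bounds.** PAC-Bayes and mutual-information bounds are known to fail for thresholds [10] and in stochastic convex optimization [11, 12, 13]. The closest lower bounds are those of Attias et al. [13]. They show that $\varepsilon$-accurate learners need conditional mutual information $\Omega(\varepsilon^{-2})$ for Lipschitz losses and $\Omega(\varepsilon^{-1})$ for strongly convex losses. Our use of hidden signs, and of first- versus second-order losses, follows this line. Here the three rates arise for one policy class, differ only through the permitted students, and include the response length.

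Sefidgaran, Nadjahi and Zaidi [14] circumvent those counterexamples by projection and quantization, and obtain an $m^{-1/4}$ upper bound for generalized linear problems. Their surrogate must preserve the generalization gap, whereas a deployed student must preserve the reward. The second-order cost of unbiased perturbations also underlies [15, 16].

**Sketches and Bernoulli factories.** The sign estimator is standard [17, 18]. Drafting and then accepting tokens follows speculative decoding [19]. Dughmi et al. [20] sample Gibbs distributions from noisy values using Bernoulli factories. Chen et al. [21] give a rejection sampler with total cost $O(T+\ln(1/\varepsilon))$ for bounded estimators, and handle unbounded ones by clipping. Clipping would cost us a logarithmic factor per token. We avoid it by combining the factory of Nacu and Peres [22] with a power-series inversion of the arcsine law, an idea of Krivine that is also used in [23].

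## 7 Conclusion

For linear-softmax policies in the regime (1), a compression certificate for a distilled student gives up $\Theta(\rho^{1/4})$ of the teacher's training reward in the worst case. Dropping fidelity to the teacher improves this to $\Theta(\rho^{1/3})$. Reaching the statistical limit $\Theta(\rho^{1/2})$ requires more than a weight update, and changing the sampler suffices.

## References

[1] Y. Zhu, R. Alur, D. Kang. Non-vacuous generalization bounds for reinforcement learning with verifiable rewards. arXiv:2607.14506, 2026.

[2] J. Morris et al. Learning to reason in 13 parameters. 2026.

[3] R. Agarwal et al. On-policy distillation of language models: Learning from self-generated mistakes. ICLR, 2024.

[4] S. Lotfi et al. PAC-Bayes compression bounds so tight that they can explain generalization. NeurIPS, 2022.

[5] S. Lotfi et al. Non-vacuous generalization bounds for large language models. ICML, 2024.

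[6] D. Hsu, Z. Ji, M. Telgarsky, L. Wang. Generalization bounds via distillation. ICLR, 2021.

[7] M. Bazinet, V. Zantedeschi, P. Germain. Bound to disagree: Generalization bounds via certifiable surrogates. arXiv:2602.23128, 2026.

[8] T. Lamb, P. Torr, T. Rudner. Tight PAC-Bayes generalisation guarantees for large language model judges. arXiv:2611.20818, 2026.

[9] Theoretical analysis of on-policy distillation: Generalization and pass@k. arXiv:2612.33415, 2026.

[10] R. Livni, S. Moran. A limitation of the PAC-Bayes framework. NeurIPS, 2020.

[11] M. Haghifam et al. Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization. ALT, 2023.

[12] R. Livni. Information theoretic lower bounds for information theoretic upper bounds. NeurIPS, 2023.

[13] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. Roy. Information complexity of stochastic convex optimization. ICML, 2024.

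[14] M. Sefidgaran, K. Nadjahi, A. Zaidi. Tighter CMI-based generalization bounds via stochastic projection and quantization. NeurIPS, 2025.

[15] G. Neu, G. K. Dziugaite, M. Haghifam, D. Roy. Information-theoretic generalization bounds for stochastic gradient descent. COLT, 2021.

[16] R. Arora, R. Bassily, C. Guzmán, M. Menart, E. Ullah. Differentially private generalized linear models revisited. NeurIPS, 2022.

[17] Y. Plan, R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression. IEEE Trans. Inf. Theory, 2013.

[18] A. Zandieh, M. Daliri, I. Han. QJL: 1-bit quantized JL transform for KV cache quantization with zero overhead. 2024.

[19] Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.

[20] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC, 2017.

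[21] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

[22] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. Ann. Appl. Probab., 2005.

[23] O. Regev, B. Toner. Simulating quantum correlations with finite communication. SIAM J. Comput., 2009.

[24] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

## Appendix A. Proof of Theorem 2

Write $\sigma(u)=1/(1+e^{-u})$ and set $\operatorname{sgn}0=1$. Under (1), $m\ge1/\rho_0$ and $T\ge\ln(1/\rho_0)$, so both are large when $\rho_0$ is small.

### A.1 The Common Construction

**Model and task.** The vocabulary is $\{0,1\}$ and $\pi_0$ is uniform. There are $d$ ordinary prompts, each with probability $1/(2d)$. On prompt $i$, token $v$ has feature $ve_i\in\mathbb R^d$ at every position. Thus $\pi_{\theta'}$ emits i.i.d. tokens with log-odds $\theta'_i$.

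Two further *anchor* prompts have probability $1/4$ each and zero features. One always has reward 1, and the other always has reward 0.

Each ordinary prompt has a label $z_i\in\{\pm1\}$, and its reward is $\mathbf 1\{\operatorname{ans}(y)=z_i\}$ for a fixed map $\operatorname{ans}$ chosen below. We draw $z$ uniformly. A statement that holds with probability $0.9$ over $z$, the seed and the prompts then holds with that probability for some fixed $z$.

For a parameter $\varepsilon\le1$, set

$$a=\varepsilon/\sqrt T,\qquad d=\lfloor B^2T/\varepsilon^2\rfloor,\qquad\theta=az .$$

Then $\|\theta\|\le B$ and $\rho/(2\varepsilon^2)\le d/m\le\rho/\varepsilon^2$. Let $w_i$ be $2/m$ times the number of occurrences of prompt $i$ in the training set.

**A binomial estimate.** Let $L$ be the largest odd integer not exceeding $T$, and let $K$ count the ones among the first $L$ tokens. For i.i.d. tokens with log-odds $u$, put $F_k(u)=\Pr[K>k]$ and $p=\sigma(u)$. Differentiation gives

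$$F_k'(u)=L\binom{L-1}{k}p^{k+1}(1-p)^{L-k}=L\binom{L-1}{k}\frac{e^{u(k-(L-1)/2)}}{(2\cosh(u/2))^{L+1}} .\tag{2}$$

By Stirling's formula and $\cosh t\le e^{t^2/2}$, there is a universal $c_0\in(0,1]$ such that, for large $T$,

$$F_k'(u)\ge c_0\sqrt T\quad\text{whenever }\ \big|k-\tfrac{L-1}2\big|\le\tfrac{\sqrt T}2\ \text{ and }\ 0\le u\le\tfrac1{\sqrt T}.\tag{3}$$

**Lemma 1 (Guessing signs).** *Let $\kappa\in(0,1)$, $c_\kappa=\kappa^4/9600$, $1/c_\kappa\le d\le m/2$ and $\beta>0$. Fix a measurable map $b$ from policies to $[-1,1]^d$. With probability at least $0.9$, both of the following hold:*

1. *Each anchor makes up between $1/5$ and $3/10$ of the training set. In particular, $1/2\le\sum_iw_i\le2$.*
2. *Every $Q$ with $\operatorname{KL}(Q\|P)\le c_\kappa d$ and $\mathbb E_Q\sum_iw_ib_i^2\le\beta^2$ satisfies $\mathbb E_Q\sum_iw_iz_ib_i\le\kappa\beta$.*

*Proof.* By Hoeffding's inequality, the first statement fails with probability at most $4e^{-m/200}\le1/30$. Also $\mathbb E\sum_iw_i^2\le2/m+1/d\le2/d$, so $\sum_iw_i^2\le60/d$ except with probability $1/30$.

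Put $\tau=240/\kappa^2$, and call $i$ heavy if $w_i>\tau/d$. The heavy indices have total weight at most $(d/\tau)\sum_iw_i^2\le\kappa^2/4$. By Cauchy–Schwarz, they contribute at most $\kappa\beta/2$.

Let $X(h)$ be the sum of $w_iz_ib_i(h)$ over the other indices, and put $t=\kappa d/(2\tau\beta)$. Condition on the prompts and the seed. Since $P$ does not depend on $z$,

$$\mathbb E_z\,\mathbb E_{h\sim P}\exp\Big(tX(h)-\frac{t^2\tau}{2d}\sum_iw_ib_i(h)^2\Big)\le1 .$$

Except with probability $1/30$, the inner expectation is at most 30. The Donsker–Varadhan inequality then gives, for every $Q$ in the statement,

$$\mathbb E_QX\le\frac{c_\kappa d+\ln30}{t}+\frac{t\tau\beta^2}{2d}\le\frac{5c_\kappa d}{t}+\frac{\kappa\beta}4=\frac{\kappa\beta}2 .\qquad\blacksquare$$

### A.2 Proof of Part (a)

Let $\operatorname{ans}(y)=\operatorname{sgn}(2K-L)$. Take $\kappa=c_0/8$ and $\varepsilon=(2\gamma^2c_\kappa\rho)^{1/4}$. For small $\rho_0$, we have $1/c_\kappa\le d\le m/2$.

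Define $b_i(h)=\mathbb E_{y\sim h(\cdot\mid i)}\operatorname{ans}(y)$, so that the reward of $h$ on prompt $i$ is $(1+z_ib_i(h))/2$. The teacher has $b_i=z_iM$, where $M=2F_{(L-1)/2}(a)-1\ge c_0\varepsilon$ by (3). The anchors cancel in differences, so

$$\hat R(\pi_\theta)-\mathbb E_Q\hat R(h)=\frac14\Big(M\sum_iw_i-\mathbb E_Q\sum_iw_iz_ib_i\Big).\tag{4}$$

**Distilled students have small $b$.** On an ordinary prompt, the divergence from the base model to the teacher is $T\ln\cosh(a/2)\le\varepsilon^2/8$. Hence $\mathcal L(\pi_0)\le\varepsilon^2/8$. Pinsker's inequality gives

$$(b_i(h)-z_iM)^2\le2\operatorname{KL}\big(h(\cdot\mid i)\,\|\,\pi_\theta(\cdot\mid i)\big).$$

Taking $h=\pi_0$ shows that $M\le\varepsilon/2$. If $\mathbb E_Q\mathcal L(h)\le\mathcal L(\pi_0)$, the same inequality gives

$$\mathbb E_Q\sum_iw_i(b_i-z_iM)^2\le4\,\mathbb E_Q\mathcal L(h)\le\varepsilon^2/2 .$$

Therefore $\mathbb E_Q\sum_iw_ib_i^2\le\varepsilon^2+4M^2\le2\varepsilon^2$. We apply Lemma 1 with $\beta=2\varepsilon$.

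**Case $\operatorname{KL}(Q\|P)\le c_\kappa d$.** The right side of (4) is at least $\frac14(c_0\varepsilon/2-2\kappa\varepsilon)=c_0\varepsilon/16$.

**Case $\operatorname{KL}(Q\|P)>c_\kappa d$.** By the inequalities of Pinsker and Jensen,

$$\mathbb E_Q\hat R(h)-\hat R(\pi_\theta)\le\sqrt{\mathbb E_Q\mathcal L(h)/2}\le\varepsilon/4 .$$

The penalty is at least $\gamma\sqrt{c_\kappa d/m}\ge\gamma\sqrt{c_\kappa\rho/2}\,/\varepsilon=\varepsilon/2$.

In both cases, $\operatorname{Cert}_\gamma(Q)\le\hat R(\pi_\theta)-c_0\varepsilon/16$. ∎

### A.3 Proof of Part (b)

Take $\varepsilon=\rho^{1/6}$, $\kappa=1/8$ and $\beta=2$. Again $1/c_\kappa\le d\le m/2$ for small $\rho_0$.

**A reward that peaks at the teacher.** Let $\ell=\lfloor\sqrt T/2\rfloor\ge\sqrt T/4$ and $k_\pm=(L-1)/2\pm\ell$. Define

$$\psi(k)=\tfrac12\Big(\mathbf 1\{k>k_-\}-e^{-2\ell a}\,\mathbf 1\{k>k_+\}\Big)\in[0,\tfrac12].$$

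Let $f(u)$ be the expectation of $\psi(K)$ under log-odds $u$. The binomial coefficients in (2) agree at $k_-$ and $k_+$, so $F'_{k_+}(u)=e^{2\ell u}F'_{k_-}(u)$. Hence

$$f'(u)=\tfrac12F'_{k_-}(u)\big(1-e^{2\ell(u-a)}\big).$$

Thus $f$ increases up to $a$ and decreases afterwards. Since $2\ell a\le1$, the bound (3) and the inequality $1-e^{-t}\ge t/2$ on $[0,1]$ give

$$\Lambda:=f(a)-f(0)\ge\frac{c_0\sqrt T}{2}\int_0^a\ell t\,dt\ge\frac{c_0\rho^{1/3}}{16}.$$

**A binary verifier.** For each $k$, consider the length-$L$ strings with $k$ ones. Give answer $+1$ to $\lfloor\psi(k)\binom Lk\rfloor$ of them, answer $-1$ to another $\lfloor\psi(L-k)\binom Lk\rfloor$, and answer $0$ to the rest. This is possible because $\psi\le1/2$. Let $\operatorname{ans}(y)$ be the answer of the first $L$ tokens of $y$.

A memoryless policy with log-odds $u_i\in[-\infty,\infty]$ on prompt $i$ has reward at most $f(z_iu_i)$ there. Rounding removes less than one string for each $k$. So the teacher's reward is at least $f(a)-\xi$, where $\xi=(L+1)\sigma(a)^L$.

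For small $\rho_0$, we have $\sigma(a)\le e^{-1/2}$. Also $\rho^{1/3}\ge m^{-1/3}\ge e^{-T/3}$. Therefore

$$\xi/\rho^{1/3}\le2(T+1)e^{-T/6},$$

which tends to 0 as $\rho_0\to0$.

**Combining the bounds.** Set $b_i(h)=\operatorname{sgn}u_i$ for memoryless $h$, and $b_i(h)=0$ otherwise. For memoryless $h$, we always have $f(z_iu_i)\le f(a)$, and $f(z_iu_i)\le f(0)$ when $z_ib_i=-1$. Hence

$$\hat R(\pi_\theta)-\mathbb E_Q\hat R(h)\ge\frac\Lambda4\Big(\sum_iw_i-\mathbb E_Q\sum_iw_iz_ib_i\Big)-\xi .$$

If $\operatorname{KL}(Q\|P)\le c_\kappa d$, Lemma 1 makes the right side at least $\Lambda/16-\xi$. Otherwise, the right side is still at least $-\xi$, and the penalty is at least

$$\gamma\sqrt{c_\kappa d/m}\ge\gamma\sqrt{c_\kappa/2}\;\rho^{1/3}.$$

Both cases give the claim for small $\rho_0$. ∎

### A.4 Proof of Part (c)

Take $\varepsilon=1$, so that $d=\lfloor B^2T\rfloor$. Use the majority answer of A.2, whose advantage is now $M\ge c_0$. Remove the anchors, and replace each prompt $i$ by $J$ copies with the same features. Give all $dJ$ prompts equal probability and independent uniform labels.

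Let $Y_i$ be the sum of the labels of the training prompts in group $i$. The teacher $\theta_i=a\operatorname{sgn}Y_i$ has norm at most $B$, and

$$\hat R(\pi_\theta)=\frac12+\frac M{2m}\sum_i|Y_i| .$$

For large $J$, the training prompts are distinct with probability at least $0.99$. At the cost of this probability, we may treat the observed (group, label) pairs as i.i.d. uniform. Then $\mathbb EY_i^2=m/d\ge1$ and $\mathbb EY_i^4\le4(m/d)^2$, so Hölder's inequality gives $\mathbb E|Y_i|\ge\frac12\sqrt{m/d}$.

Changing one pair changes $\sum_i|Y_i|$ by at most 2. By McDiarmid's inequality, $\sum_i|Y_i|\ge\sqrt{md}/4$ except with probability $e^{-d/32}\le0.01$. On this event,

$$\hat R(\pi_\theta)\ge\tfrac12+\tfrac{c_0}8\sqrt{d/m}.$$

Given the training data, the output $h$ is independent of the unseen labels. By Hoeffding's inequality, with probability at least $0.99$,

$$R(h)\le\tfrac12+\frac m{dJ}+\frac2{\sqrt{dJ}} .$$

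For large $J$, this is at most $\frac12+\frac{c_0}{16}\sqrt{d/m}$. Finally, $\underline R\le R(h)$ with probability at least $0.95$. The failure probabilities sum to $0.08$, and $d/m\ge\rho/2$. Fixing the labels by averaging completes the proof. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Theorem 3(a) and (b)

The component of $q_kg_k$ along $\bar\theta$ is the absolute value of a standard Gaussian. It has mean $\sqrt{2/\pi}$, and after centering it is 1-subgaussian by Gaussian concentration. The orthogonal component is an independent standard Gaussian vector. Hence $\mathbb E\hat\theta=\theta$, and

$$\mathbb E\,e^{\langle\hat\theta-\theta,\,w\rangle}\le e^{\nu\|w\|^2/2}\qquad\text{for all }w\in\mathbb R^D.\tag{5}$$

Put $\zeta(s,v)=\langle\hat\theta-\theta,\phi(s,v)\rangle$ and $Z(s)=\sum_v\pi_\theta(v\mid s)e^{\zeta(s,v)}$. For a response $y$ in the teacher's support, with states $s_1,\dots,s_T$,

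$$\ln\frac{\pi_{\hat\theta}(y\mid x)}{\pi_\theta(y\mid x)}=\sum_{t=1}^T\big(\zeta(s_t,y_t)-\ln Z(s_t)\big).\tag{6}$$

**Part (b).** We have $\mathbb E\zeta=0$ and $\mathbb E\ln Z\le\ln\mathbb EZ\le\nu/2$. Thus (6) has expectation at least $-\nu T/2$, and Jensen's inequality gives the claim.

**Part (a).** By Jensen's inequality, $\ln Z(s)\ge\sum_v\pi_\theta(v\mid s)\zeta(s,v)$. So (6) is at most $\langle\hat\theta-\theta,S(y)\rangle$, where

$$S(y)=\sum_{t=1}^T\Big(\phi(s_t,y_t)-\sum_v\pi_\theta(v\mid s_t)\phi(s_t,v)\Big).$$

Under $y\sim\pi_\theta$, this is a sum of $T$ martingale differences of norm at most 2. For such sums in a Hilbert space, [24, Theorem 3.5] states that $\Pr[\|S\|\ge t]\le2e^{-t^2/(8T)}$. Using $\operatorname{KL}\le\chi^2$ and (5),

$$\mathbb E\operatorname{KL}(\pi_{\hat\theta}\|\pi_\theta)\le\mathbb E_{y\sim\pi_\theta}e^{2\nu\|S(y)\|^2}-1\le\frac{4\nu}{1/(8T)-2\nu}\le64\nu T .\qquad\blacksquare$$

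### B.2 Proof of Theorem 3(c)

All procedures below read each pair $(g_k,q_k)$ at most once, and may use private randomness. A procedure has *scale* $\lambda$ if, conditionally on the past, the number $W$ of pairs it reads satisfies $\mathbb Ee^{W/\lambda}\le2$.

**Composition.** Suppose a procedure makes $J$ calls to subroutines of scale $\lambda$, where $\mathbb Ee^{J/\lambda'}\le2$ for some $\lambda'\ge1$. Then it has scale $2\lambda\lambda'$.

Indeed, Jensen's inequality shows that each call has $\mathbb E[e^{W_j/(\lambda\lambda')}\mid\text{past}]\le e^{1/\lambda'}$. Optional stopping gives $\mathbb Ee^{W/(\lambda\lambda')-J/\lambda'}\le1$. Cauchy–Schwarz then gives $\mathbb Ee^{W/(2\lambda\lambda')}\le\sqrt2$.

We also use the following case of [22, Theorem 1, as restated in Section 3].

> There is an algorithm that, for every unknown $p\in[0,1/3]$, turns independent $p$-coins into a $2p$-coin. The probability that it uses more than $j$ coins is at most $A\alpha^j$, for constants $A$ and $\alpha<1$ that do not depend on $p$.

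**Lemma 2 (An exact acceptance coin).** *There is a procedure that takes a unit vector $\bar\phi$ and a number $\omega$ with $|\omega|\le4B$, and has the following property. If $\Delta:=\langle\bar\theta,\bar\phi\rangle-\omega\le-1$, then it accepts with probability exactly $e^\Delta$ and has scale $O(B^2)$.*

*Proof.* We build the coin in three stages.

*A biased step.* The variables $X_k=q_k\operatorname{sgn}\langle g_k,\bar\phi\rangle$ are independent signs. By the Gaussian arcsine identity, their mean is $\mu=\frac2\pi\arcsin(\langle\bar\theta,\bar\phi\rangle/B)$. Put $H=\lceil10B\rceil$ and expand

$$\tanh\frac{B\sin(\pi t/2)-\omega}{2H}=\sum_{j\ge0}\alpha_jt^j .$$

The coefficients are known to the procedure. The absolute values of the Taylor coefficients of $\tanh$ and $\sin$ are those of $\tan$ and $\sinh$, so

$$\sum_j|\alpha_j|2^j\le\tan\frac{B\sinh\pi+4B}{2H}\le\tan\frac\pi4=1 .$$

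With probability $|\alpha_j|$, read $j$ fresh signs and return their product times $\operatorname{sgn}\alpha_j$. With the remaining probability, return a fair sign. This step has scale $1/\ln2$ and mean $\sum_j\alpha_j\mu^j=\tanh(\Delta/(2H))$. Its odds of being $+1$ are therefore $e^{\Delta/H}$.

*A logistic coin.* Run a walk with these steps from 0 until it reaches $\pm H$. By the gambler's ruin formula, it ends at $+H$ with probability $p=\sigma(\Delta)\le1/3$.

The drift is negative. So if $Y_t$ is the position at time $t$, then $(H-Y_t)^2-t$ is a submartingale until exit. The expected exit time from any start is thus at most $4H^2$, and the walk lasts more than $8H^2j$ steps with probability at most $2^{-j}$. By composition, the $p$-coin has scale $O(B^2)$.

*An exponential coin.* Draw $J\ge1$ with $\Pr[J=j]=2^{-j}$. Generate $J$ independent $2p$-coins with the algorithm of [22], and accept if all are heads. The acceptance probability is

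$$\sum_{j\ge1}2^{-j}(2p)^j=\frac p{1-p}=e^\Delta .$$

Two more compositions preserve the scale $O(B^2)$. ∎

**The sampler.** Put $\eta=\varepsilon/(20T)$. Form the draft $\hat\theta$ from the first $N_0=O(B^2\ln(1/\eta))$ bits, where $N_0$ is large enough that the corresponding $\nu$ satisfies $\nu\le1$ and $6e^{-1/(4\nu)}\le\eta^2$. Reserve $N_1$ further bits.

At state $s$, repeat the following round until a token is accepted:

1. Propose $v\sim\pi_{\hat\theta}(\cdot\mid s)$.
2. Run Lemma 2 with $\bar\phi(s,v)$ and $\omega=\langle\hat\theta,\phi(s,v)\rangle+2$.

If $|\omega|>4B$, or if the reserved bits run out, output a fixed response. Every walk step reads a bit with probability at least $|\alpha_1|>0$, so the sampler halts almost surely.

**Good states and tokens.** Call a token $v$ *good* at $s$ if $|\zeta(s,v)|\le1$. For such a token, $\Delta=-\zeta(s,v)-2\le-1$ and $|\omega|\le B+3\le4B$, so Lemma 2 applies. Call a state $s$ *good* if

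$$\Gamma(s):=\sum_v\pi_\theta(v\mid s)\big(1+e^{\zeta(s,v)}\big)\mathbf 1\{|\zeta(s,v)|>1\}\le\eta .$$

By (5), $\Pr[|\zeta(s,v)|>1]\le2e^{-1/(2\nu)}\le\eta^2$. By Cauchy–Schwarz,

$$\mathbb E\Gamma(s)\le(1+e^\nu)\sqrt2\,e^{-1/(4\nu)}\le\eta^2 .$$

Markov's inequality and a union bound now show that, for any fixed response $y$, all its states and tokens are good with probability at least $1-2T\eta$.

**An ideal process.** Consider the same sampler with unlimited bits, but let it abort on reaching a bad state or proposing a bad token. Condition on the draft, which is independent of the reserved pairs.

At a good state, $Z(s)\le e+\eta\le3$. A round accepts a given good token $v$ with probability $e^{-2}\pi_\theta(v\mid s)/Z(s)$, and aborts with probability at most $\eta/Z(s)$. Hence $v$ is emitted with probability at least

$$\frac{e^{-2}\pi_\theta(v\mid s)}{e^{-2}+\eta}\ge(1-e^2\eta)\,\pi_\theta(v\mid s).$$

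Multiplying along $y$ and averaging over the draft gives

$$\Pr[\text{the ideal process outputs }y]\ge(1-2T\eta)(1-e^2T\eta)\,\pi_\theta(y\mid x)\ge(1-\varepsilon/2)\,\pi_\theta(y\mid x).\tag{7}$$

**The bit budget.** At a good state, each round accepts with probability at least $e^{-2}(1-\eta)/3$. By composition, generating one token has scale $\lambda=O(B^2)$. The total number $W$ of reserved bits that the ideal process reads therefore satisfies $\mathbb Ee^{W/\lambda}\le2^T$. Taking

$$N_1=\big\lceil\lambda\big(T\ln2+\ln(2/\varepsilon)\big)\big\rceil$$

gives $\Pr[W>N_1]\le\varepsilon/2$.

The actual sampler agrees with the ideal process unless the latter aborts or $W>N_1$. By (7), every set $E$ of responses satisfies $\mathbb E\,h(E\mid x)\ge\pi_\theta(E\mid x)-\varepsilon$. This is the total variation bound. Finally, $N_0+N_1=O(B^2(T+\ln(1/\varepsilon)))$. ∎

### B.3 Proof of Theorem 1

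**Lower bounds.** Parts (a) and (b) of Theorem 2, with $\gamma=1/2$ and point-mass posteriors, give the first two lower bounds. For the third, apply part (c) to the procedure that outputs a near-maximizer $h\in\mathcal H$ of $\operatorname{Cert}$, together with $\underline R=\operatorname{Cert}(h)$.

For the upper bounds, condition on the training prompts and the teacher.

**Distilled students.** Take $N=\lceil B^2T\rho^{-1/2}\rceil$, so that $\nu T\le2\sqrt\rho$. Let the code contain $\pi_0$ and the updates for all $2^N$ sign strings, each with length $N+1$. By Theorem 3(a) and Markov's inequality, $\mathcal L(\pi_{\hat\theta})\le640\nu T$ with probability at least $0.9$.

Choose whichever of $\pi_0$ and $\pi_{\hat\theta}$ has the smaller distillation loss. This student is distilled. By Pinsker's inequality, it loses at most $\sqrt{320\nu T}=O(\rho^{1/4})$ in training reward. Its penalty is $O(\sqrt{N/m})=O(\rho^{1/4})$.

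**Selecting a seed.** Suppose an $N$-bit student satisfies $\mathbb E\hat R(h)\ge\hat R(\pi_\theta)-\varepsilon$ over its seed. Since $0\le\hat R\le1$, it has $\hat R(h)\ge\hat R(\pi_\theta)-2\varepsilon$ with probability at least $\varepsilon$.

Let the code use $\lceil3/\varepsilon\rceil$ independent seeds, and store the index of one of them. Some seed succeeds with probability at least $1-e^{-3}>0.9$. The certified gap is then at most

$$2\varepsilon+O\Big(\sqrt{\frac{N+\ln(1/\varepsilon)}{m}}\Big).\tag{8}$$

**Weight updates.** Take $\varepsilon=\rho^{1/3}$ and $N=\lceil B^2T/\varepsilon\rceil$. By Theorem 3(b),

$$\mathbb E\hat R(\pi_{\hat\theta})\ge e^{-\nu T/2}\hat R(\pi_\theta)\ge\hat R(\pi_\theta)-\varepsilon .$$

Since $\ln(1/\varepsilon)\le N\le2m\rho^{2/3}$, the bound (8) is $O(\rho^{1/3})$.

**Arbitrary students.** Take $\varepsilon=\rho^{1/2}$ in Theorem 3(c). Under (1), $\ln(1/\varepsilon)\le\ln m\le T$. Hence $N=O(B^2T)$, and the bound (8) is $O(\rho^{1/2})$. ∎
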